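# When Can Exploration Be Decoupled from Learning in Continuous State Spaces?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a reinforcement learning algorithm for uncountable state spaces can have an almost sure limit that does not depend on how actions are explored. For uniformly ergodic problems and non-increasing exploration rates $\epsilon_t$, we prove that this is possible if and only if $\sum_t\epsilon_t^k=\infty$ for every $k$. Under this condition a corrected form of interpolative Q-learning succeeds. Otherwise every algorithm fails, even when every set of positive measure is visited with every action infinitely often. For a constant exploration rate we find the best exponent of convergence over all algorithms and all exploration-independent limits. We also show that exploration which changes over time is strictly harder to compensate for than stationary exploration.

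## 1. Introduction

In a finite Markov decision process (MDP), Q-learning converges whenever every state-action pair is tried infinitely often, regardless of how the actions are chosen (Watkins & Dayan, 1992; Tsitsiklis, 1994). Exploration and learning can therefore be designed separately. For example, one may act $\epsilon_t$-greedily with $\epsilon_t\to0$ (Singh et al., 2000).

Function approximation removes this freedom. Non-expansive approximators keep value iteration stable (Gordon, 1995; Tsitsiklis & Van Roy, 1996), but when they are trained on a trajectory the limit depends on the policy that generated it (Singh et al., 1995). Szepesvári (2001) proved that Q-learning with non-expansive interpolation converges in uncountable spaces under a fixed exploration policy. He considered compensating for a changing policy by a running product of likelihood ratios, observed that this product cannot be kept bounded, and left the decoupling of exploration and learning as an open problem. Recent convergence results still have limits that depend on the stationary law of the data (Wang, 2026) or possibly on the sample path (Mehta & Meyn, 2026).

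Several methods correct the state distribution of a fixed behavior policy (Precup et al., 2001; Sutton et al., 2016; Hallak & Mannor, 2017). The closest to ours are the periodic restarts of Guan et al. (2022) and the partial-history weighting of Hu and Wager (2023). We take from them the idea of multiplying ratios over a window of growing length. Truncating weights and bounding the resulting error by Rényi divergences are also known techniques (Ionides, 2008; Papini et al., 2019).

The existing lower bounds concern a prescribed quantity, such as the value of a given policy. Hu and Wager (2023) find the minimax rate for the worst pair of policies with a given mixing time and largest likelihood ratio; see also Mehrabi and Wager (2024). Foster et al. (2022) and Jia et al. (2024) show that good coverage does not make offline learning easy, and we use their device of hiding a small model in a large state space. Jajoo (2026) proves hardness of evaluation under history-dependent logging. These results do not settle the decoupling problem, because an algorithm may choose its own limit. It could avoid the hard quantity and converge to an easier one.

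This article answers the decoupling problem with lower bounds that hold for every choice of limit. We require only that the limit be correct when the mean reward is the same everywhere. The key idea is to build a single MDP that, depending on how it is explored, imitates either of two MDPs whose limits must differ.

Section 2 gives the definitions and Section 3 the algorithm. Section 4 proves the convergence criterion and then determines the optimal rate. Section 5 discusses the scope of the results.

## 2. Definitions

### 2.1 MDPs and Exploration

The action set is $\mathcal A=\{0,\dots,A-1\}$, $A\ge2$, with addition modulo $A$. The uniform distribution on $\mathcal A$ is denoted by $u$. An MDP has a measurable state space $\mathcal X$, a discount factor $0\le\gamma<1$, and a kernel giving the joint law of the reward $R_t\in[-1,1]$ and the next state $X_{t+1}$ given $(X_t,A_t)$. We fix $A$ and $\gamma$ throughout. The sup-norm is $\|\cdot\|$.

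An MDP is *uniformly ergodic* if the state kernel $P_u$ under uniformly random actions satisfies
$$\sup_x\|P_u^k(x,\cdot)-\mu\|_{TV}\le K\rho^k\qquad(k\ge0)$$
for some probability measure $\mu$ and constants $K<\infty$, $\rho<1$. Our lower bounds use two classes of MDPs on $[0,1)$, both started from the uniform distribution:

- $\mathcal U$ consists of the uniformly ergodic MDPs that have transition densities.
- $\mathcal D(\rho)\subset\mathcal U$ consists of those whose transition densities are at least $1-\rho$ everywhere. Here one can take $K=1$.

An *exploration* draws $A_t$ from a probability vector $\pi_t$, which may depend on the whole history, including $X_t$, and on private randomization. We write $\mathcal F_t$ for the information available just before $A_t$ is drawn. The exploration has *floor* $(\epsilon_t)$ if $\pi_t(a)\ge\epsilon_t/A$ for all $t$ and $a$.

Let $\beta_\epsilon(a)=\epsilon/A+(1-\epsilon)1[a=0]$. An exploration is *$\epsilon_t$-greedy* if $A_t=G_t+\xi_t$, where $G_t$ is $\mathcal F_t$-measurable and $\xi_t\sim\beta_{\epsilon_t}$ is independent of $\mathcal F_t$.

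An exploration on $[0,1)$ is *infinitely exploring* if, for every set $B$ of positive Lebesgue measure and every action $a$, the event $\{X_t\in B,\ A_t=a\}$ occurs infinitely often w.p.1.

### 2.2 Interpolative Q-learning

Let $\mathcal E$ be a possibly nonlinear sup-norm non-expansion from $\mathbb R^n$ to the bounded measurable functions on $\mathcal X\times\mathcal A$. Let $s_1,\dots,s_n:\mathcal X\times\mathcal A\to[0,1]$ be measurable weights. For a transition $Y=(x,a,r,x')$ put
$$\phi_i(\theta;Y)=s_i(x,a)\Big(r+\gamma\max_b(\mathcal E\theta)(x',b)-\theta_i\Big).$$

Let $d_i$ and $\bar\phi_i(\theta)$ be the means of $s_i$ and $\phi_i(\theta;Y)$ when $(x,a)\sim\mu\times u$. We assume that $d=\min_id_i>0$, and define $F$ by
$$\bar\phi_i(\theta)=d_i\big((F\theta)_i-\theta_i\big).$$
Each $(F\theta)_i$ is a weighted average of $r+\gamma\max_b(\mathcal E\theta)(x',b)$. Hence $F$ is a $\gamma$-contraction, and we denote its fixed point by $\theta^*$.

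Suppose that $\mathcal E$ interpolates at basis points $(x_i,a_i)$ and that $s_i(x,a)=s(x_i,a_i,x)1[a=a_i]$. Then $\mathcal E\theta^*$ is the fixed point named in Theorem 4.3 of Szepesvári (2001) for the uniform exploration policy.

### 2.3 Learners and Targets

A *learner* computes a real number $q_T$ from the observations $(X_t,\pi_t,A_t,R_t)_{t<T}$ and $X_T$, in any measurable and possibly randomized way. One may think of $q_T$ as the estimated value of a fixed state-action pair. Memory and computation are unrestricted.

An MDP is *flat* if its mean reward is the same constant $\delta$ at every state-action pair. All of its value functions then equal $\delta/(1-\gamma)$. A *target* on a class of MDPs is any real function $\Theta$ on the class that takes this value on flat MDPs.

A target depends on the MDP alone, so convergence to a target is what we mean by decoupling. The optimal value of a state-action pair is a target. So is the value of $\mathcal E\theta^*$ at that pair, if $\mathcal E$ reproduces constants.

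## 3. The Restarted Correction Algorithm

Divide time into consecutive blocks. Block $j=0,1,\dots$ starts at time $t_j$, has deterministic length $k_j$, and ends with the transition $Y_j$. Starting from $\theta_0=0$, update once per block:
$$\theta_{j+1}=\theta_j+\eta_jC_j\,\phi(\theta_j;Y_j).\tag{1}$$
Here $\eta_j\in(0,1]$ is a deterministic step size, and $C_j\ge0$ is a correction factor with $\eta_jC_j\le1$. Except in Section 4.6, $C_j$ is the product
$$W_j=\prod_{t=t_j}^{t_{j+1}-1}\frac1{A\,\pi_t(A_t)}$$
or a truncation of it. The algorithm stores only $\theta$, this running product, and its schedule counters.

Put $B=(1+\|\mathcal E0\|)/(1-\gamma)$. Each coordinate update in (1) is a convex combination. By induction, $\|\theta_j\|\le B$ and $\|\phi(\theta_j;Y)\|\le2B$. Also $\|\theta^*\|\le B$.

Write $E_j$ for expectation given $\mathcal F_{t_j}$. Conditioning backwards through the block shows that $E_j[W_jf(Y_j)]$ is the mean of $f(Y_j)$ when all actions in the block are uniform. Consequently
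$$E_jW_j=1,\qquad\big\|E_j[W_j\phi(\theta_j;Y_j)]-\bar\phi(\theta_j)\big\|\le4BK\rho^{k_j-1}.\tag{2}$$

## 4. Results

### 4.1 Convergence Analysis

We separate the noise from the contraction, as in Tsitsiklis (1994).

**Lemma 4.1.** *Suppose that, for deterministic $b_j$ and $v_j$,*
$$\|E_j[C_j\phi(\theta_j;Y_j)]-\bar\phi(\theta_j)\|\le b_j,\qquad E_jC_j^2\le v_j.$$

*(i) If $b_j\to0$, $\sum\eta_j=\infty$ and $\sum\eta_j^2v_j<\infty$, then $\theta_j\to\theta^*$ w.p.1.*

*(ii) Suppose that for $j<J$ we have $\eta_j=\eta=(\log J)^2/J$, $b_j=b$, $v_j=v$ and $\eta C_j\le\sqrt{\eta v}\le1$. If $J\ge J_0$, then with probability at least $1-2n/J$,*
$$\|\theta_J-\theta^*\|\le c\,\big(b+\sqrt{\eta v}\,\log J+1/J\big).$$
*The constants $c$ and $J_0$ depend only on $B$, $d$ and $\gamma$.*

*Proof.* Let $\zeta_j=C_j\phi(\theta_j;Y_j)-E_j[C_j\phi(\theta_j;Y_j)]$. Define $U_0=0$,
$$U_{j+1,i}=(1-\eta_jd_i)U_{j,i}+\eta_j\zeta_{j,i},$$
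and $\Delta_j=\theta_j-\theta^*-U_j$. Since $F$ is a contraction,
$$|\Delta_{j+1,i}|\le(1-\eta_jd_i)\|\Delta_j\|+\eta_jd_i\big(\gamma\|\Delta_j\|+\|U_j\|+b_j/d\big).$$
Thus, whenever $\|U_j\|+b_j/d\le(1-\gamma)\kappa$ for a number $\kappa$,
$$(\|\Delta_{j+1}\|-\kappa)_+\le\big(1-\eta_jd(1-\gamma)\big)(\|\Delta_j\|-\kappa)_+.\tag{3}$$

For (i), note that
$$E_jU_{j+1,i}^2\le(1-\eta_jd_i)U_{j,i}^2+4B^2\eta_j^2v_j.$$
By supermartingale convergence, $U_{j,i}^2$ converges and $\sum_j\eta_jU_{j,i}^2<\infty$ w.p.1. Hence $U_j\to0$. For every $\kappa>0$, inequality (3) then holds eventually, which gives $\Delta_j\to0$.

For (ii), each $U_{j,i}$ is a sum of martingale differences bounded by $M=4B\sqrt{\eta v}$, with total conditional variance at most $V=4B^2\eta v/d$. The inequality of Freedman (1975) gives
$$\Pr(|U_{j,i}|\ge x)\le2\exp\big(-x^2/(2V+2Mx/3)\big).$$
This is at most $2/J^2$ when $x$ is a large enough multiple of $\sqrt{\eta v}\log J$. Take a union bound over $i$ and $j\le J$, and iterate (3) with $\kappa=(x+b/d)/(1-\gamma)$. The initial error contributes at most $B\exp(-d(1-\gamma)\log^2J)$, which is at most $B/J$ for large $J$. □

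### 4.2 The Main Theorem

**Theorem 4.2.** *Let $(\epsilon_t)$ be a non-increasing sequence in $(0,1]$. The following are equivalent.*

*(a) $\sum_t\epsilon_t^k=\infty$ for every integer $k\ge1$.*

*(b) There are block lengths and step sizes, depending only on $(\epsilon_t)$, for which (1) with $C_j=W_j$ converges to $\theta^*$ w.p.1. This holds for every uniformly ergodic MDP, every architecture of Section 2.2, and every exploration with floor $(\epsilon_t)$.*

*(c) There are a learner and a target $\Theta$ on $\mathcal U$ such that $q_T\to\Theta(M)$ w.p.1 for every $M\in\mathcal U$ and every infinitely exploring $\epsilon_t$-greedy exploration.*

For example, $\epsilon_t=1/\log(t+3)$ permits decoupling, so the exploration may become greedy in the limit. No rate $\epsilon_t=(t+1)^{-c}$ with $c>0$ permits it.

*Proof that (a) implies (b).* Put $e_j=\epsilon_{t_{j+1}}^{k_j}$. Start with blocks of length $k=1$. Keep the length $k$ until the numbers $e_j$ of the blocks of that length sum to at least one, and then pass to $k+1$. Every stage ends, because monotonicity and (a) give $\sum_l\epsilon_{t+lk}^k=\infty$ for all $t$ and $k$. Hence $k_j\to\infty$ and $S_j=1+\sum_{i\le j}e_i\to\infty$.

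Take $\eta_j=e_j/S_j$. Since $W_j\le1/e_j$ and $E_jW_j=1$, we have $\eta_jW_j\le1$ and may take $v_j=1/e_j$. The series $\sum\eta_j$ diverges, because $\sum_{i<j\le l}e_j/S_j\ge1-S_i/S_l$. On the other hand,
$$\sum_j\eta_j^2v_j=\sum_je_j/S_j^2\le1.$$
The bias tends to zero by (2), so Lemma 4.1(i) applies. □

To see that (b) implies (c), take $n=1$, $s_1\equiv1$ and $\mathcal E\theta\equiv\theta$. Then $\theta^*$ is a target. The remaining implication is proved next.

### 4.3 Infinite Exploration Is Not Enough

*Proof that (c) implies (a).* Assume (c), and suppose that $\sum\epsilon_t^k<\infty$ for some $k$. We may take $k\ge2$. Note that $\epsilon_t\to0$.

The MDPs below have two sides, between which random deviations cause only finitely many crossings. The exploration crosses deliberately infinitely often. Most of these crossings lead to atypical states that look typical to the learner.

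**The MDPs.** Let $N_j=8(2k+1)^22^j$. A mixed-radix expansion identifies $[0,1)$, up to a null set, with the sequences $(c;x_1,x_2,\dots)$. Here the *position* $c$ is an integer modulo $2k$, and the *digit* $x_j$ takes $N_j$ values. Under Lebesgue measure these coordinates are independent and uniform.

Positions $0,\dots,k-1$ form the left side and the others form the right side. Action 1 increases the position by one. Every other action resets it to the first position of the current side, which is $0$ or $k$. Rewards are $\pm1$ and are drawn independently of the next state.

For $r,r'\in\{0,\frac12\}$, let $M(r,r')$ have mean reward $r$ on the left and $r'$ on the right, with all digits drawn afresh and uniformly at every step. We shall prove that
$$\Theta(M(r,0))=\Theta(M(r,\tfrac12)).\tag{4}$$
Exchanging the sides gives $\Theta(M(0,r))=\Theta(M(\frac12,r))$. Together these imply $\Theta(M(0,0))=\Theta(M(\frac12,\frac12))$. That is a contradiction, because these two MDPs are flat with different rewards.

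Fix $r$. Let $z=(z_{j,i})_{j\ge1,\,0\le i\le2k}$, where $z_{j,i}$ is a possible value of digit $j$. The *level* of a state on the right is the largest $j$ with $x_j\in\{z_{j,1},\dots,z_{j,2k}\}$, or zero if there is no largest such $j$. Obtain $M_z$ from $M(r,0)$ by three changes.

1. On the right, the mean reward is $\frac12$ at odd levels and $0$ at even levels.
2. When crossing from left to right, take the largest $j$ with $x_j=z_{j,0}$, if there is one. Set digit $j$ of the next state to $z_{j,1}$.
3. When moving within the right side from level $j\ge1$, take the largest $i$ with $x_j=z_{j,i}$. If $i<2k$, set digit $j$ of the next state to $z_{j,i+1}$.

At most one digit is set in any transition, so transition densities exist. From every state, some word of $k$ actions leads to position 0 with uniform digits. This is a Doeblin condition for $P_u^k$, so all these MDPs belong to $\mathcal U$.

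**The explorations.** Fix $r'$. Let $\mathcal J$ be the odd positive integers if $r'=\frac12$, and the even ones if $r'=0$. The exploration uses a *key* $y_j$, a value of digit $j$, for each $j\in\mathcal J$.

Choose infinitely many disjoint time windows of length $4k+1$ such that the sum of $\epsilon_t$ over all windows is finite. By default, the greedy action is 0 on the left and 1 on the right. In a window that starts on the left, the greedy actions instead follow a *trip*:

- Play $0,1^c,a,1^{k-1}$, where $1^c$ means $c$ repetitions of action 1, $c$ is uniform on $\{0,\dots,k-1\}$, and $a$ is uniform on $\mathcal A\setminus\{1\}$. This ends at position $k-1$.
- Let $j$ be the least unused element of $\mathcal J$. If $x_j\ne y_j$, play 0 and end the trip.
- Otherwise mark $j$ as used and make *visit $j$*. Cross with action 1, play $1^{c'},a'$ with $c'$ uniform on $\{0,\dots,k-1\}$ and $a'$ uniform on $\mathcal A$, and then play 1 until position 0 is reached.

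A trip is abandoned as soon as $\xi_t\ne0$. It fits in its window, and a visit passes through at most $2k$ states on the right.

In $M(r,r')$ the keys are independent and uniform. In $M_z$ they depend on a set $H\subset\mathcal J$: they are independent and uniform for $j\in H$, and $y_j=z_{j,0}$ for $j\notin H$.

**If $H$ is infinite, the exploration of $M_z$ is infinitely exploring.** By the Borel–Cantelli lemma, eventually $\xi_t=0$ in all windows and there are no $k$ consecutive nonzero $\xi_t$. So all sufficiently late windows contain complete trips, and every index in $\mathcal J$ is eventually used.

The digits on the left are uniform. The trips therefore cover every set of positive measure on the left with every action, except possibly for action 1 at position $k-1$.

Now let $j\in H$, and condition on the history at the time when $j$ becomes the least unused index. Since $y_j$ is uniform, the state from which visit $j$ starts has uniform digits. With probability at least $3/4$, a state with uniform digits has no digit $x_i$ among $z_{i,0},\dots,z_{i,2k}$, and its successor then has uniform digits too.

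Hence visit $j$ hits any given set of positive measure on the right, with any given action, with conditional probability bounded away from zero. The same holds for action 1 at position $k-1$. The conditional Borel–Cantelli lemma proves the claim. The argument also covers the exploration of $M(r,r')$.

**What the learner sees.** Let $\Omega_0$ be the event that $X_0$ is at position 0, that $\xi_t=0$ in all windows, and that there are never $k$ consecutive nonzero $\xi_t$. This event has positive probability: require $\xi_t=0$ up to a late time and apply a union bound afterwards. On $\Omega_0$ the right side is entered only during visits.

Let $P^0$ be the law of the observations in $M(r,r')$ given $\Omega_0$. Draw the entries of $z$ independently and uniformly, and let $P_H$ be the joint law of $z$ and the observations in $M_z$ given $\Omega_0$.

Define a law $P'_H$ by modifying each visit $j$, including its crossing step. All digits with index above $j$ are ignored in rules 1–3. If $j\notin H$, the successive states on the right have $j$th digits $z_{j,1},z_{j,2},\dots$, their other digits are uniform, and their mean reward is $r'$.

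The two processes can be coupled to agree unless, for some $j$, one of two things happens:

- The values $z_{j,1},\dots,z_{j,2k}$ are not distinct.
- A state of visit $j$, or the state from which it starts, has a digit $x_i\in\{z_{i,0},\dots,z_{i,2k}\}$ with $i>j$.

Each has probability at most $(2k+1)^2/N_j$. Summing over $j$ gives
$$\|P_H-P'_H\|_{TV}\le\tfrac14.\tag{5}$$

Under $P'_H$ the keys are independent and uniform, as they are in $M(r,r')$. Moreover, $z_{j,1},\dots,z_{j,2k}$ are independent of the keys and of everything that precedes visit $j$. So for $j\notin H$, visit $j$ has the same conditional law as in $M(r,r')$, given the keys, the other private choices and the past observations. The same is true of all steps on the left. For $j\in H$, the conditional law of the visit is absolutely continuous with respect to its law in $M(r,r')$.

For finite $H$, the law of the observations under $P'_H$ is therefore absolutely continuous with respect to $P^0$. By (c),
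$$q_T\to\Theta_0:=\Theta(M(r,r'))\qquad P'_H\text{-almost surely.}$$

**Passing to an infinite $H$.** We use a diagonal argument of the kind familiar from negative results for ergodic processes (Nobel, 1999). Start with $H_0=\emptyset$. Given a finite $H_l$, choose $T_l$, larger than its predecessors, such that
$$P'_{H_l}\big(|q_{T_l}-\Theta_0|>2^{-l}\big)<2^{-l}.$$
Form $H_{l+1}$ by adding a new index of $\mathcal J$ so large that it cannot affect the first $T_l$ steps. For $H=\bigcup_lH_l$, the Borel–Cantelli lemma gives $q_{T_l}\to\Theta_0$ almost surely under $P'_H$. By (5), this convergence has $P_H$-probability at least $3/4$.

The set $H$ is infinite, so (c) also gives $q_T\to\Theta(M_z)$ w.p.1 for every $z$. It follows that $\Theta(M_z)=\Theta(M(r,r'))$ for a set of $z$ of probability at least $3/4$. Neither $M_z$ nor the law of $z$ depends on $r'$. The sets obtained for $r'=0$ and $r'=\frac12$ therefore intersect, which proves (4). □

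### 4.4 The Optimal Rate

Now fix a constant floor $\epsilon\in(0,1)$ and $\rho\in(0,1)$. Write $\beta=\beta_\epsilon$ and $\lambda=\log(1/\rho)$, and put
$$m_p=\sum_au(a)^p\beta(a)^{1-p},\qquad D_p=\frac{\log m_p}{p-1}.$$
Thus $D_p$ is the Rényi divergence of order $p$ of $u$ from $\beta$. Define $\alpha\in(0,\frac12)$ by
$$\frac1\alpha=\min_{1<p\le2}\left(\frac p{p-1}+\frac{D_p}{\lambda}\right).\tag{6}$$
Fix an architecture in which no $s_i$ vanishes almost everywhere. Then $d$ is bounded away from zero on $\mathcal D(\rho)$. Below, $c$ denotes constants that do not depend on $T$, the MDP or the exploration.

**Theorem 4.3.** *The following hold for all large $T$.*

*(i) Algorithm (1) can be tuned so that, for every $M\in\mathcal D(\rho)$ and every exploration with floor $\epsilon$, its output after $T$ steps satisfies $\|\theta-\theta^*\|\le c\,T^{-\alpha}\log^3T$ with probability at least $1-T^{-1/2}$.*

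*(ii) There is a sequence $\delta_T=T^{-\alpha-o(1)}$ such that, for every learner and every target $\Theta$ on $\mathcal D(\rho)$, some $M\in\mathcal D(\rho)$ and some $\epsilon$-greedy exploration give*
$$\Pr\big(|q_T-\Theta(M)|\ge\delta_T\big)\ge\tfrac14.$$

So no exploration-independent limit can be learned with a better exponent than the fixed point of interpolative Q-learning.

*Proof of (i).* Let $p$ attain the minimum in (6). Use $J=\lfloor T/k\rfloor$ blocks of length $k=\lceil\alpha\log T/\lambda\rceil$, and set
$$\eta=(\log J)^2/J,\qquad L=(m_p^k/\eta)^{1/p},\qquad C_j=\min(W_j,L).$$
Every $\pi_t$ is a convex combination of shifts of $\beta$, and $\sum_au(a)^p\pi_t(a)^{1-p}$ is convex in $\pi_t$. Hence $E_jW_j^p\le m_p^k$, and
$$E_j(W_j-C_j)\le m_p^kL^{1-p}=\eta L,\qquad E_jC_j^2\le m_p^kL^{2-p}=\eta L^2.$$
Equation (6) says that $\alpha\big(1+(\log m_p)/(p\lambda)\big)=1-1/p$. Therefore
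$$\eta L=m_p^{k/p}\eta^{1-1/p}\le c\,T^{-\alpha}\log^{3/2}T.$$
Also $\rho^k\le T^{-\alpha}$. By (2), Lemma 4.1(ii) applies with $v=\eta L^2$ and $b=4B\rho^{k-1}+2B\eta L$, and gives the claim. □

### 4.5 A Lower Bound for Every Target

Let $S\subset\mathcal A^k$ be a nonempty set of words, and let $u(S)$ and $\beta(S)$ be its probabilities under the product measures. For a word $w$ of length $|w|\le k$, let $u(S\mid w)$ be the probability that a uniform completion of $w$ lies in $S$. Put
$$Z(w)=u(S\mid w)/u(S),\qquad\Lambda=\max_w\rho^{|w|}Z(w).$$
Then $Z(\emptyset)=1$ and $\Lambda\ge1$. For $|w|<k$, $Z(w)$ is the average of $Z(wa)$ over $a\in\mathcal A$.

**Proposition 4.4.** *Suppose that $T\le10^{-3}\rho^{-2k}u(S)^2/\beta(S)$. For every learner and every target on $\mathcal D(\rho)$, there are $M\in\mathcal D(\rho)$ and an $\epsilon$-greedy exploration such that, with probability at least $1/4$,*
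$$|q_T-\Theta(M)|\ge\frac{\rho^{k+1}}{88A\Lambda(k+1)^3(1-\gamma)}.$$

*Proof.* We build a finite hidden model whose rewards look independent with mean $0$ under one exploration, and independent with mean $\delta$ under another. Set
$$\omega=\frac1{k+1},\quad\rho_1=\rho(1-\omega),\quad\psi_0=\frac{\rho\omega^3}{2A\Lambda},\quad\psi(h)=\psi_0\rho_1^h,\quad\delta=\frac{\psi(k)}4.$$

**The hidden model.** A *label* is a tuple $(h,\sigma,h^\circ,a^\circ)$ with $h,h^\circ\in\{0,\dots,k\}$, $\sigma=\pm1$ and $a^\circ\in\mathcal A$. The initial label is uniform. The pair $(h^\circ,a^\circ)$ is drawn afresh and uniformly at every step. Under action $a$, the reward $R=\pm1$ and the next pair $(h',\sigma')$ have the law
$$\begin{aligned}4\Pr(R,h',\sigma')={}&\rho_11[h'=h+1](1+\sigma\sigma')+\omega\big(1-\rho_11[h<k]\big)\\&+\rho\omega^2\sigma'\,1[h'=h^\circ]\big(1[a=a^\circ]-1/A\big)\\&+\tfrac14R\sigma\,1[h=k]\big(\omega+\sigma'\psi(h')\big).\end{aligned}\tag{7}$$

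These probabilities sum to one. The second and third terms together are at least $\omega(1-\rho)$. When $h=k$ they are also at least $\omega/2$, which bounds the absolute value of the last term. So (7) is nonnegative. The last term cancels on summing over $R$, so the law of the next label dominates $1-\rho$ times the uniform law.

**The explorations.** Let $f_t(h,\xi)\in[-1,1]$ be determined by $(\xi_i,R_i)_{i<t}$ and satisfy $\sum_\xi f_t(h,\xi)=0$ for each $h$. Choose the greedy action $G_t=g$ with probability $(1+f_t(h^\circ,a^\circ-g))/A$, and play $A_t=G_t+\xi_t$.

Consider an observer who sees $(G_i,\xi_i,R_i)$ but not the labels. For this observer, $G_t$ is uniform and $\xi_t\sim\beta$, independently of each other and of the past. Given also $G_t=g$, the pair $(h^\circ,a^\circ)$ has probabilities $\omega(1+f_t(h^\circ,a^\circ-g))/A$ and is independent of $(h_t,\sigma_t)$. The third term of (7) therefore has conditional mean $\sigma'e_t(h',\xi_t)$, where
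$$e_t=\rho\omega^3f_t/A.$$
Thus we may prescribe any $e_t$ that sums to zero over $\xi$ and satisfies $|e_t|\le2\psi_0\Lambda$.

Let $y_t(h)$ be the observer's conditional mean of $\sigma_t1[h_t=h]$ before step $t$, and put $y_t(-1)=0$. By (7), $R_t$ has conditional mean $\bar r_t=y_t(k)/4$. Bayes' rule gives $y_0=0$ and
$$y_{t+1}(h)=\frac{\rho_1y_t(h-1)+e_t(h,\xi_t)+R_t\bar r_t\psi(h)}{1+R_t\bar r_t}.\tag{8}$$

The first exploration takes $e_t=0$. Then $y_t=0$ for all $t$, and the observed rewards are independent fair signs.

To define the second exploration, put $z_t=\psi-y_t$ and take $e_t(0,\cdot)=0$. Equation (8) becomes
$$z_{t+1}(0)=\frac{\psi_0}{1+R_t\bar r_t},\qquad z_{t+1}(h+1)=\frac{\rho_1z_t(h)-e_t(h+1,\xi_t)}{1+R_t\bar r_t}.$$
Let $w_{t,h}=\xi_{t-h}\cdots\xi_{t-1}$ and $\Gamma_{t,h}=\prod_{i=\max(0,t-h-1)}^{t-1}(1+R_i\bar r_i)^{-1}$. For $0\le h\le\min(t,k-1)$ choose
$$e_t(h+1,\xi)=\psi(h+1)\,\Gamma_{t,h}\,\big(Z(w_{t,h})-Z(w_{t,h}\xi)\big),$$
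and set the other entries to zero. This choice sums to zero over $\xi$. By induction,
$$z_t(h)=\begin{cases}\psi(h)\,\Gamma_{t,h}\,Z(w_{t,h}),&h\le t,\\ \psi(h)\,\Gamma_{t,h},&h>t.\end{cases}\tag{9}$$

The same induction shows that the choice is admissible. If $|\bar r_i|\le\omega^3/8$ for $i<t$, then $0<\Gamma_{t,h}\le2$. This gives $|e_t|\le2\psi_0\Lambda$ and $0\le z_t(k)\le2\psi_0\Lambda$. Hence $|\bar r_t|=|\delta-z_t(k)/4|\le\psi_0\Lambda/2\le\omega^3/8$.

By (9), $|\bar r_t-\delta|$ is at most $2\delta$ for $t<k$ and at most $2\delta Z(w_{t,k})$ for $t\ge k$. In the latter case $E\,Z(w_{t,k})^2=\beta(S)/u(S)^2$.

Compare the observer's law over $T$ steps with the law in which the rewards are independent with mean $\delta$. By the chain rule and the bound $\mathrm{KL}\le\chi^2$, their relative entropy is at most
$$\sum_{t<T}\frac{E(\bar r_t-\delta)^2}{1-\delta^2}\le5\delta^2\left(k+T\frac{\beta(S)}{u(S)^2}\right)\le0.006.$$
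Here we used $\delta\le\omega^3/16$ and $\delta\le\rho^k$. By Pinsker's inequality, the total variation distance is below $0.06$.

**Making the model fully observed.** Let $\mathcal L$ be the set of labels. Cut $[0,1)$ into $N|\mathcal L|$ equal intervals, and let $\chi$ assign each label to $N$ of them. The MDP $M_\chi$ generates the reward and the next label as above, and then picks the next state uniformly from the intervals carrying that label. It belongs to $\mathcal D(\rho)$. Both explorations can be run in it, since the label is a function of the state.

Choose $\chi$ uniformly at random. The law of the labels, greedy actions, actions and rewards does not depend on $\chi$. Condition on all of these. The interval containing $X_t$ is then the image of (label, $I_t$) under a uniformly random bijection, where the $I_t$ are independent and uniform on $\{1,\dots,N\}$.

If $I_0,\dots,I_T$ are distinct, the visited intervals form a uniform sample without replacement. So, averaged over $\chi$, the states are within $2(T+1)^2/N$ in total variation of independent uniform points. Choose $N$ to make this at most $0.01$.

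Averaged over $\chi$, the observations under the two explorations are now within $0.01$ and $0.07$ of those in two flat MDPs. These have independent uniform states, uniform greedy actions, and mean rewards $0$ and $\delta$ respectively.

**Conclusion.** Put $\Delta=\delta/(1-\gamma)$. Suppose that $\Pr(|q_T-\Theta(M)|\ge\Delta/4)<1/4$ for all the MDPs and explorations just described. Let $p_0(\chi)$ be the probability that $q_T<\Delta/4$ in $M_\chi$ under the first exploration. Let $p_1(\chi)$ be the probability that $q_T>3\Delta/4$ under the second.

Accuracy in the flat MDPs implies that $p_0+p_1$ has average at least $3/2-0.08$. However, $\Theta(M_\chi)\ge\Delta/2$ forces $p_0(\chi)<1/4$, and $\Theta(M_\chi)<\Delta/2$ forces $p_1(\chi)<1/4$. So $p_0+p_1<5/4$ for every $\chi$, a contradiction. Since $(1-\omega)^k\ge1/e$, the quantity $\Delta/4$ is at least the stated bound. □

*Proof of Theorem 4.3(ii).* Let $\nu_p=u^p\beta^{1-p}/m_p$, and put $I_p=\mathrm{KL}(\nu_p\|u)$ and $I'_p=\mathrm{KL}(\nu_p\|\beta)$. Taking the $\nu_p$-mean of $\log(\nu_p/u)$ gives $I_p=(p-1)(I'_p-I_p)-\log m_p$. Hence
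$$I'_p-2I_p=D_p+\frac{2-p}{p-1}I_p.$$
If $I_2\le\lambda$, take $p=2$. Otherwise take $p\in(1,2)$ with $I_p=\lambda$, which exists because $I_1=0$. In both cases
$$I_p\le\lambda,\qquad2\lambda+I'_p-2I_p=\frac{p\lambda}{p-1}+D_p\ge\frac\lambda\alpha.\tag{10}$$

Let $S_\ell\subset\mathcal A^\ell$ consist of all words with a given empirical distribution, chosen to tend to $\nu_p$ as $\ell\to\infty$. Stirling's formula gives
$$u(S_\ell)=e^{-\ell(I_p+o(1))},\qquad\beta(S_\ell)=e^{-\ell(I'_p+o(1))}.$$
Take $k=\ell^2$ and $S=(S_\ell)^\ell$. Then $Z(w)\le u(S_\ell)^{-\lceil|w|/\ell\rceil}$, so $I_p\le\lambda$ implies $\Lambda=e^{o(k)}$. By (10),
$$\rho^{-2k}u(S)^2/\beta(S)\ge e^{k\lambda/\alpha-o(k)}.$$
Proposition 4.4 therefore applies with a perfect square $k=(\alpha+o(1))\log T/\lambda$. Its lower bound is $e^{-\lambda k-o(k)}=T^{-\alpha-o(1)}$. □

Poor coverage is not the cause of this bound. In $M_\chi$, the state has density at least $1-\rho$ at every step under every exploration. The stationary law of $h$ satisfies $\mu(h)\le\rho_1\mu(h-1)+\omega$, so the invariant density is at most $2/(1-\rho)$.

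Proposition 4.4 also gives an exponential bound in the mixing time. Let $\rho=1-1/k$, and let $S$ be the set of words in which the frequency of 0 is at most $(u(0)+\beta(0))/2$. For large $k$, Hoeffding's inequality gives $u(S)\ge1/2$, $\Lambda\le2$ and $\beta(S)\le e^{-(1-\epsilon)^2k/8}$. Every learner, whatever its target, thus needs $e^{\Omega(k)}$ steps to reach an accuracy of a small constant times $k^{-3}$.

### 4.6 Stationary Exploration Is Strictly Easier

The second exploration in Proposition 4.4 reacts to its own past deviations. The next result shows that no stationary policy can force the same rate.

The function $m_p\rho^{2-p}$ increases on $[1,2]$ from $\rho<1$ to $m_2>1$. Let $p_0\in(1,2)$ be the point where it equals one, and put $\alpha_0=1-1/p_0$.

**Theorem 4.5.** *We have $\alpha_0>\alpha$. For explorations of the form $\pi_t=\pi(\cdot\mid X_t)$ with floor $\epsilon$, there are correction factors for which Theorem 4.3(i) holds with $\alpha_0$ in place of $\alpha$.*

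*Proof.* The definition of $p_0$ gives
$$1/\alpha_0=p_0/(p_0-1)=2+D_{p_0}/\lambda.$$
For $p\le p_0$, the first term in (6) is at least $1/\alpha_0$ and the second is positive. For $p>p_0$, the first term is at least 2 and $D_p>D_{p_0}$. Hence $1/\alpha>1/\alpha_0$.

Write $p=p_0$. Decompose the policy as
$$\pi(a\mid x)=\sum_g\nu(g\mid x)\beta(a-g),\qquad\nu=\frac{\pi-\epsilon/A}{1-\epsilon}.$$
After seeing $A_t$, the algorithm draws $G_t=g$ with probability proportional to $\nu(g\mid X_t)\beta(A_t-g)$ and sets $\xi_t=A_t-G_t$. The joint law is the same as if $G_t\sim\nu(\cdot\mid X_t)$ and $\xi_t\sim\beta$ had been drawn independently. So the $\xi_t$ are independent. Given them, the states form a Markov chain whose transition densities are at least $1-\rho$.

Use blocks of length $k=\lceil\log T/\lambda\rceil$, define $J$ and $\eta$ as before, and put $L=\eta^{-1/p}$. Within a block, let $W^{(i)}$ be the product of $u(\xi_t)/\beta(\xi_t)$ over the *last* $i$ steps. Let $N$ be the first $i\ge1$ with $W^{(i)}>L\rho^i$, or $k$ if there is none. The correction factor is $C=W^{(N)}$, and it satisfies $C\le L\rho^{N-1}/\epsilon$.

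Reading the letters $\xi_t$ backwards, the process $M_i=(W^{(i)})^p\rho^{(2-p)i}$ is a martingale and $N$ is a bounded stopping time. Thus $E_jM_N=1$. We have $C^2\le cL^{2-p}M_N$, and on $\{N<k\}$ we have $C\rho^N\le L^{1-p}M_N$. Consequently
$$E_jC^2\le cL^{2-p},\qquad E_j\big[C\rho^N1[N<k]\big]\le L^{1-p}.$$

Let $f(\xi)$ be the conditional mean of one coordinate of $\phi(\theta_j;Y_j)$ given the past and the letters of the block. If two words share their last $i$ letters, the lower bound on the densities makes their values of $f$ differ by at most $4B\rho^{i-1}$. Given the letters read up to $N$, the ratio $W^{(k)}/C$ has mean one. Hence
$$\big|E_j[(W^{(k)}-C)f]\big|\le4B\,E_j\big[C\rho^{N-1}1[N<k]\big]\le cL^{1-p}.$$

Weighting by $W^{(k)}$ makes all actions in the block uniform, so (2) holds for $W^{(k)}$. Lemma 4.1(ii) now applies with $b=c(L^{1-p}+\rho^k)$ and $v=cL^{2-p}$, where we take $c\ge\epsilon^{-2}$ to ensure $\eta C\le\sqrt{\eta v}$. Both $b$ and $\sqrt{\eta v}$ are $O(\eta^{\alpha_0})$, which proves the claim. □

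For two actions, $\epsilon=0.1$ and $\rho=0.9$, one finds $1/\alpha\approx15$ and $1/\alpha_0\approx11$.

## 5. Conclusion

Exploration and learning can be decoupled in uniformly ergodic MDPs exactly when every power of the exploration rate has a divergent sum. In that case, a restarted correction factor makes interpolative Q-learning converge to the fixed point it has under uniform exploration. Otherwise no choice of representation or limit helps, and infinite exploration does not suffice as it does in finite MDPs. With a constant floor, the same algorithm attains the best possible exponent.

The positive results need the probabilities of the actions taken, and the finite-time tuning uses $\rho$. They assume uniform ergodicity, which is stronger than the Harris recurrence used by Szepesvári (2001) for a fixed policy. The negative results use discontinuous MDPs and explorations tailored to them, as a guarantee for arbitrary exploration must allow. The learner sees the action probabilities only at visited states.

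Two questions remain. One is how the threshold and the exponent change when the model has a known modulus of continuity. The other is which recurrence assumptions can replace uniform ergodicity.
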